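# A Phase Transition at Width $\log_2 n$ in Two-layer ReLU Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU convolutional networks trained by gradient descent on $n$ noisy samples are known to overfit harmfully when the signal is weak. The known lower bounds assume that the width $m$ is at least a large multiple of $\log n$. We show that this assumption hides a second phase transition, located at $m=\log_2 n+O(1)$. Above it, overfitting of weak-signal data is harmful. Below it, for a range of initializations that includes the standard scale, the same algorithm attains both the Bayes test error and the Bayes logistic loss with a signal of polylogarithmic norm. The cause is a small set of samples that the network never memorizes, which act as a calibration set. In the critical window we compute the limiting probability of benign overfitting exactly. For very small initialization and few flipped labels, we show that narrow networks still overfit benignly a polynomial factor below the known threshold.

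## 1 Introduction

A model overfits *benignly* if it interpolates noisy data and still predicts almost optimally (Bartlett et al., 2020). For two-layer ReLU convolutional neural networks (CNNs), Kou et al. (2023) located the boundary of this phenomenon. With signal $\mu\in\mathbb R^d$, noise level $\sigma_p$ and $n$ samples, gradient descent overfits benignly when $n\|\mu\|^4\gg\sigma_p^4d$ and harmfully when $n\|\mu\|^4\ll\sigma_p^4d$.

The width $m$ does not appear in this threshold. It appears among the hypotheses, as $m\ge C\log(n/\delta)$, which makes every training sample activate some filters of its own label. This hypothesis is not needed for expressivity, since one filter per label can already interpolate the data. This suggests a question:

> *What does gradient descent learn when the network is too narrow for every sample to find a filter?*

One might expect only that training gets stuck on a few samples. We show that these samples change what the network learns, and that they can remove the signal threshold.

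### 1.1 Problem Setup

We use the data model of Kou et al. (2023).

**Definition 1.1.** Fix $\mu\in\mathbb R^d$ and $p<1/2$. A sample $(x,y)\sim\mathcal D$ has a uniform true label, or *class*, $\hat y\in\{\pm1\}$. With probability $1-p$ the sample is *clean*, meaning $y=\hat y$. Otherwise it is *flipped*, meaning $y=-\hat y$. The input $x$ consists of the two patches $\hat y\mu$ and $\xi$ in random order, where $\xi\sim\mathcal N(0,\sigma_p^2I)$ is independent of the labels.

Given $n$ independent samples, we train the CNN $f$ of Section 3 by gradient descent on $L_S(W)=\frac1n\sum_i\ell(y_if(W,x_i))$, where $\ell(z)=\log(1+e^{-z})$. The test error and test loss are
$$L_{\mathcal D}^{0-1}(W)=\mathbb P(yf(W,x)\le0),\qquad L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,x)).$$
Their optimal values are $p$ and $H(p)=-p\log p-(1-p)\log(1-p)$.

### 1.2 Main Contributions

**Theorem 1.2 (Informal).** Suppose that $n\|\mu\|^4\ll\sigma_p^4d$, that $\|\mu\|/\sigma_p\ge\operatorname{polylog}n$, and that the initialization is not too small. Under regularity conditions, the following hold after polynomially many steps.

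1. If $m-\log_2n\to+\infty$, the CNN interpolates and its test error is at least $p+(1-2p)/4-o(1)$.
2. If $m-\log_2n\to-\infty$, the test error tends to $p$ and the test loss tends to $H(p)$. The training error is $(p+o(1))2^{-m}$.
3. If $n2^{-m}\to\lambda_0\in(0,\infty)$, the probability of interpolating with test error $p+o(1)$ tends to $e^{-p\lambda_0}\big(1-e^{-(1-p)\lambda_0/2}\big)^2$.

Three consequences stand out.

- Removing a vanishing fraction of the filters can lower the required signal norm from $\sigma_p(d/n)^{1/4}$ to $\sigma_p\operatorname{polylog}n$, with no change to the algorithm.
- For $1\ll m\le0.99\log_2n$, the network memorizes almost all flipped labels and is nevertheless asymptotically calibrated on test data.
- In the critical window, whether overfitting is benign depends on a bounded number of samples and remains random in the limit.

## 2 Related Work

**Benign overfitting of neural networks.** Frei et al. (2022) proved benign overfitting for smoothed leaky ReLU networks of any width. Such activations are never inactive, so the mechanism studied here is absent. Cao et al. (2022) introduced the signal-noise decomposition, and Kou et al. (2023) extended it to ReLU and label noise. Chen et al. (2023) and Shang et al. (2024) obtained thresholds for minibatch training and for trainable output layers. These CNN results all assume at least logarithmic width. So do the benign and harmful overfitting theorems of George et al. (2023) for the hinge loss. Their third regime allows $m\ge2$, but it needs a strong signal and fits no flipped label.

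**Learning weak signals.** Known ways around harmful overfitting modify the algorithm. They include per-example gradient regularization (Meng et al., 2023), sharpness-aware minimization (SAM; Chen et al., 2023) and injected label noise (Huang et al., 2025). Each suppresses noise memorization across the training set while the signal is learned. Chen et al. (2023) is closest to our work, because SAM does so by deactivating filters. The general tendency of an easily fitted feature to deprive others of gradient is called gradient starvation (Pezeshki et al., 2021).

**The role of width.** Dana et al. (2025) showed that logarithmic width suffices to fit weakly correlated data. They also showed that it is necessary for orthogonal data, because some sample otherwise activates no suitable neuron. We study what these samples do to generalization. Xue et al. (2022) found that width can hurt under label noise, with a theory based on the variance of random-feature regression.

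## 3 Preliminaries

**Notation.** Limits are taken as $n\to\infty$, and all parameters may depend on $n$. We put $L=\log n$ and $\psi(z)=1/(1+e^{-z})$, and $\Phi$ is the standard normal distribution function. The positive constants $c,C$ depend only on the fixed constants in the hypotheses. We use the parameters
$$u=\frac{\|\mu\|}{\sigma_p},\quad\kappa=\frac{u^2}d,\quad\nu=\frac{nu^4}d,\quad s=\sigma_0\sigma_p\sqrt d,\quad h=\frac{\eta\sigma_p^2d}{nm},\quad\lambda=n2^{-m},$$
where $\sigma_0$ is the initialization scale and $\eta$ is the learning rate. The threshold of Kou et al. (2023) is $\nu=\Theta(1)$. In the proofs we rescale so that $\sigma_p=1$, and write $\tau=ht$.

**Two-layer CNNs.** There are filters $w_{j,r}\in\mathbb R^d$ for $j\in\{\pm1\}$ and $r\in[m]$. With $\sigma(z)=\max\{z,0\}$, the network at iteration $t$ is
$$f(W^{(t)},x)=\phi_t(\hat y\mu)+\phi_t(\xi),\qquad\phi_t(z)=\frac1m\sum_{j,r}j\,\sigma(\langle w^{(t)}_{j,r},z\rangle).$$
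Put $b^{(t)}_{j,r}=j\langle w^{(t)}_{j,r},\mu\rangle$. The *signal margin* of class $j$ is
$$\theta_j^{(t)}=j\phi_t(j\mu)=\frac1m\sum_r\big[\sigma(b^{(t)}_{j,r})-\sigma(-b^{(t)}_{-j,r})\big],$$
so that $yf=y\hat y\,\theta_{\hat y}+y\phi_t(\xi)$. We drop the superscript $(t)$ when it is clear.

**Training algorithm.** The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, and $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$ with $\sigma'(0)=1$. We write $g_i^{(t)}=-\ell'(y_if(W^{(t)},x_i))\in(0,1)$. The network *interpolates* if the largest loss on a training sample is $o(1)$.

**Dead samples.** Let $S_i=\{r:\langle w^{(0)}_{y_i,r},\xi_i\rangle\ge0\}$. Sample $i$ is *dead* if $S_i=\emptyset$ and *live* otherwise. The expected number of dead samples is $\lambda$.

## 4 Main Results

**Condition 4.1.** For fixed constants $K\ge3$ and $p_0<1/2$:

1. The dimension satisfies $d\ge L^{16}\max\{n^2,nu^2\}$.
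2. The signal satisfies $u\ge L^8$.
3. The noise rate satisfies $p\le p_0$.
4. The initialization satisfies $0<s\le K\min\{1,\sqrt{m/L}\}$.
5. The learning rate satisfies $h\le L^{-8}$.
6. The quantities $d$, $m$ and $1/h$ are at most $n^K$.

The first two items agree with those of Kou et al. (2023) up to logarithmic factors, which we have not optimized. There is no lower bound on $m$, and $p_0$ need not be small. Define
$$\varepsilon=L^5\max\Big\{\frac n{\sqrt d},\sqrt{n\kappa},\frac1u,h\Big\}\le L^{-3},\qquad T_0=\Big\lceil\frac L{\kappa h}\Big\rceil,\qquad T^*=\Big\lfloor\frac{n^K}h\Big\rfloor.$$
The quantity $\varepsilon$ bounds the interference between different patches. All $o(1)$ terms below are uniform in $t$.

**Theorem 4.2.** Under Condition 4.1, with probability $1-o(1)$, the following hold for all $t\in[T_0,T^*]$.

1. If $\lambda\to0$, the network interpolates, and
$$L^{0-1}_{\mathcal D}(W^{(t)})\ge p+(\tfrac12-p)\Phi(-9\sqrt\nu)-o(1),\qquad L_{\mathcal D}(W^{(t)})\ge\log2-o(1).$$
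2. If $\lambda\to\infty$ and $s\ge L^2\varepsilon$, then $L^{0-1}_{\mathcal D}(W^{(t)})\le p+n^{-c}$, and the number of misclassified training samples is $(p+o(1))\lambda$. If moreover $p$ is fixed, then $L_{\mathcal D}(W^{(t)})=H(p)+o(1)$. If instead $p\lambda\to0$, the network interpolates.

For example, take $d=n^3$, $\sigma_p=1$, $\|\mu\|=L^8$, $p=0.1$ and the standard scale $\sigma_0=d^{-1/2}$. The test error tends to $0.1$ at width $\lfloor0.99\log_2n\rfloor$. It is at least $0.3-o(1)$ at every polynomial width above $1.01\log_2n$.

The next theorem describes the transition itself. Let $\mathcal B$ be the event that each class contains a dead sample and no dead sample is flipped.

**Theorem 4.3.** Assume Condition 4.1 with $p$ fixed and $s\ge L^2\varepsilon$. Along any sequence with $\lambda\to\lambda_0\in(0,\infty)$,
$$\mathbb P(\mathcal B)\to e^{-p\lambda_0}\big(1-e^{-(1-p)\lambda_0/2}\big)^2.$$
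With probability $1-o(1)$, the following hold for all $t\in[T_0,T^*]$.

1. On $\mathcal B$, the network interpolates and has test error at most $p+n^{-c}$.
2. Off $\mathcal B$, it misclassifies a training sample or has test error at least $p+(1-2p)/4-o(1)$.

The limit is about $0.49$ for $(p,\lambda_0)=(0.1,5)$ and about $0.89$ for $(0.01,10)$.

Kou et al. (2023) take $s\le\sqrt{n/d}/C$. At that scale interference exceeds the initial activations, so a dead sample may later activate a filter of its label. Narrow networks still cross the threshold.

**Theorem 4.4.** Fix $a>0$. Assume Condition 4.1, $h\le s\le\sqrt{n/d}$, $p\lambda\to0$, and
$$16^m\,n^{a-2}\le\nu\le1.$$
With probability $1-o(1)$, for all $t\in[T_0,T^*]$, the network interpolates and has test error at most $p+1/n$.

**Remark 4.5.** For $m=o(\log n)$, Theorem 4.4 lowers the sufficient value of $\nu$ from a constant to nearly $n^{-2}$. Another admissible choice is $d=\lceil n^{5/2}\rceil$, $u=L^8$, $m=\lfloor0.1\log_2n\rfloor$, $p=n^{-0.91}$ and $h=s=\sqrt{n/d}/L$. It has about $n^{0.09}$ flipped labels and $\nu\to0$, and it meets every hypothesis of Kou et al. (2023) except the one on width. That hypothesis therefore cannot be dropped from their harmful overfitting result.

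**Comparison with prior works.** Chen et al. (2023) also reach test error close to $p$ with a polylogarithmic signal. They use a SAM phase followed by an SGD phase, with $s=\tilde\Theta(1)$ and small $p$. Theorem 4.2 uses plain gradient descent, allows every fixed $p<1/2$, and also gives the optimal test loss. Huang et al. (2025) allow still weaker signals, but for squared ReLU with a modified algorithm whose training loss stays of constant order. Our lower bound extends that of Kou et al. (2023) to the optimal range of widths and to larger $p$ and $\sigma_0$.

Narrowness has two costs. Our time $T_0$ is about $1/\kappa$ times the time needed to memorize a sample. Also, for fixed $p>0$, exact interpolation together with Bayes error occurs at weak signal only in the critical window.

## 5 Overview of Proof Techniques

The analysis of Kou et al. (2023) rests on all the $g_i$ being comparable. This fails in the presence of dead samples. We replace it with three tools, which are proved in the appendix.

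### 5.1 Key Technique 1: Gradient Budgets

We use the decomposition of Cao et al. (2022), with a slightly different normalization.

**Definition 5.1.** Write $w^{(t)}_{j,r}=w^{(0)}_{j,r}+j\gamma^{(t)}_{j,r}\mu/u^2+\sum_i\rho^{(t)}_{j,r,i}\xi_i/d$. The coefficients start at zero and obey
$$\gamma^{(t+1)}_{j,r}=\gamma^{(t)}_{j,r}+h\kappa\sum_iy_i\hat y_ig_i\,\sigma'(j\hat y_ib_{j,r}),\qquad\rho^{(t+1)}_{j,r,i}=\rho^{(t)}_{j,r,i}+hjy_ig_i\,\sigma'(\langle w_{j,r},\xi_i\rangle).$$
Put $z^{(t)}_{j,r,i}=\langle w^{(0)}_{j,r},\xi_i\rangle+\rho^{(t)}_{j,r,i}$, and define
$$Q_i^{(t)}=h\sum_{t'<t}g_i^{(t')},\qquad G_j^{(t)}=\sum_{i\text{ dead},\ \hat y_i=j}y_i\hat y_ig_i^{(t)}.$$

Each $\rho_{j,r,i}$ is monotone with sign $jy_i$. Also $|\rho_{j,r,i}|\le Q_i\le\tau$ and $|\gamma_{j,r}|\le\kappa\sum_iQ_i$. The next result says that a live sample has a polylogarithmic budget $Q_i$. Thus all live samples together move the signal margin by only $o(1)$.

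**Proposition 5.2.** Under Condition 4.1, with probability $1-o(1)$, the following hold for all $t\le T^*$.

(a) All $|\gamma_{j,r}|$ and $|\rho_{j,r,i}|$ are at most $L^4$, and $Q_i\le L^4$ for live $i$.

(b) We have $|\langle w_{j,r},\xi_i\rangle-z_{j,r,i}|\le\varepsilon\min\{1,\tau\}$, and
$$|b_{j,r}-\gamma_{j,r}|\le Cs\sqrt{L\kappa}+\frac{Cn\kappa L^{4.5}}u\le\varepsilon,\qquad\|w_{j,r}-w^{(0)}_{j,r}\|\le\frac{|\gamma_{j,r}|}u+2L^4\sqrt{\frac nd}\le\varepsilon.$$

(c) For $t\le t_1:=\lceil1/h\rceil$, all $g_i\ge c$. For every $t$ and every $r\in S_i$, $\rho_{y_i,r,i}=Q_i$.

(d) If $m\le3L$, there are errors with $\sum_{t<T^*}\max_{j,r}|e^{(t)}_{j,r}|\le\varepsilon$ such that
$$b^{(t+1)}_{j,r}=b^{(t)}_{j,r}+h\kappa\big[\mathbb 1(b^{(t)}_{j,r}\ge0)G_j^{(t)}+\mathbb 1(b^{(t)}_{j,r}\le0)G_{-j}^{(t)}\big]+e^{(t)}_{j,r}.$$

(e) For $t\ge T_0$, every live sample has $g_i\le\varepsilon$.

### 5.2 Key Technique 2: Logistic Regression on the Dead Samples

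Call a dead sample *deep* if $\max_r\langle w^{(0)}_{y_i,r},\xi_i\rangle<-\varepsilon$. The network soon sees only the signal patch of such a sample. Gradient descent then fits the scalar $\theta_j$ to the labels of the dead samples, much as Platt scaling fits a calibration map on held-out data (Platt, 1999).

Let $N_j$ be the number of dead samples of class $j$, let $q_j$ be the clean fraction among them, and put $N=N_1+N_{-1}$.

**Lemma 5.3.** Fix $\Delta>0$ and work on the event of Proposition 5.2, with $m\le3L$. Suppose that $N_j\ge\max\{1,\Delta N\}$ and $q_j\ge\frac12+\Delta$ for both $j$, and that all but $o(N)$ dead samples are deep. Then $\psi(\theta_j^{(t)})=q_j+o(1)$ for both $j$ and all $t\in[T_0,T^*]$.

### 5.3 Key Technique 3: The Silent Cone

At very small initialization no sample is deep. We consider instead the random cone
$$\mathcal K_t=\{\xi:\langle w^{(t')}_{j,r},\xi\rangle<0\text{ for all }j,r\text{ and }t'\le t\},$$
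whose standard Gaussian measure we denote by $\pi_t$. A noise patch in $\mathcal K_t$ has not yet influenced training. This gives exact conditional independence, however irregular the dynamics are.

**Lemma 5.4.** Condition on $W^{(0)}$ and all labels. For any fixed $I\subset[n]$ and $\pi\in(0,1)$,
$$\mathbb P\big(\exists t:\ \pi_t\ge\pi\text{ and }\xi_i\notin\mathcal K_t\text{ for all }i\in I\big)\le(1-\pi)^{|I|}.$$

The cone stays large until both classes have been learned. Put $\Gamma_j^{(t)}=\kappa\sum_{i\text{ clean},\,\hat y_i=j}Q_i^{(t)}$, which will be shown to approximate $\theta_j^{(t)}$.

**Lemma 5.5.** Under the hypotheses of Theorem 4.4, with probability $1-o(1)$, every $T\le T^*$ with $\min_j\Gamma_j^{(T)}\le L^5/u$ satisfies $\pi_T\ge n^{-1+a/4}$.

## 6 Conclusion and Future Work

In this model, weak-signal overfitting is harmful when every sample can be memorized. A few samples that cannot be memorized keep the signal gradient alive, and they disappear at width $\log_2n+O(1)$. We have located this transition exactly for $s\ge L^2\varepsilon$. For smaller initialization, our positive result needs a narrower network and a vanishing noise rate. Whether Theorem 4.2(2) holds at every initialization scale remains open.

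## A Preliminary Lemmas

We use two standard results.

- *Gaussian concentration* (Boucheron et al., 2013): an $A$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ax$ with probability at most $e^{-x^2/2}$.
- *Sudakov–Fernique* (Vershynin, 2018): if centered Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(X'_t-X'_{t'})^2$ for all $t,t'$, then $\mathbb E\max X_t\le\mathbb E\max X'_t$.

Since $|S_i|\sim\mathrm{Bin}(m,1/2)$, Hoeffding's inequality gives
$$\mathbb P(|S_i|<m/4)\le e^{-m/8}.\tag{1}$$

**Lemma A.1.** With probability $1-o(1)$:

1. The Gram matrix of the vectors $\mu/u$, $\xi_i/\sqrt d$, $w^{(0)}_{j,r}/s$ is entrywise within $C\sqrt{L/d}$ of the identity.
2. $\frac1m\sum_r\sigma(\langle w^{(0)}_{j,r},\xi_i\rangle)\le C$ for all $i,j$.
3. There is no dead sample if $m>3L$, and $\alpha_i:=\max\{|S_i|,1\}/m\ge1/(16L)$ for all $i$.

*Proof.* Part 1 follows from Bernstein's inequality and a union bound over polynomially many pairs. For part 2, condition on $\xi_i$ with $\|\xi_i\|\le2\sqrt d$. The average has mean at most $2s$ and is a $2s/\sqrt m$-Lipschitz function of standard Gaussians. It exceeds $2s+4s\sqrt{L/m}\le6K$ with probability at most $n^{-2}$. For part 3, use $n2^{-3L}\to0$, and apply (1) when $m>16L$. ∎

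**Lemma A.2.** Let $P_\Sigma=\mathcal N(0,\Sigma)$ with $\|\Sigma-I\|_F\le L^{-3}$. Then $P_\Sigma(A)=(1+o(1))P_I(A)$, uniformly over Borel sets with $P_I(A)\ge n^{-3}$.

*Proof.* Let $q=L^2$ and let $\beta_l$ be the eigenvalues of $\Sigma$. Direct integration gives
$$\mathbb E_\Sigma\Big(\frac{dP_I}{dP_\Sigma}\Big)^q=\prod_l\frac{\beta_l^{q/2}}{\sqrt{1+q(\beta_l-1)}}=\exp\big(O(q^2\|\Sigma-I\|_F^2)\big)=1+o(1).$$
Exchanging the two measures replaces $\beta_l$ by $1/\beta_l$. By Hölder's inequality, each probability is at most $1+o(1)$ times the other raised to the power $1-1/q$. Finally, $n^{3/q}\to1$. ∎

**Lemma A.3.** Suppose $s\ge L^2\varepsilon$.

1. If $\lambda\to\infty$, then with probability $1-o(1)$ we have $N_j=(\frac12+o(1))\lambda$ and $q_j=1-p+o(1)$, and all but $o(\lambda)$ dead samples are deep.
2. If $\lambda\to\lambda_0\in(0,\infty)$ and $p$ is fixed, the numbers of clean and flipped dead samples in the two classes converge to four independent Poisson variables. The clean counts have mean $(1-p)\lambda_0/2$ and the flipped counts have mean $p\lambda_0/2$. With probability $1-o(1)$ every dead sample is deep.

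*Proof.* Here $m\le3L$. Condition on a $W^{(0)}$ whose Gram matrix satisfies the bound of Lemma A.1(1). The samples remain independent. Given its labels, a sample has activations $(\langle w^{(0)}_{y_i,r},\xi_i\rangle/s)_r$ whose covariance is covered by Lemma A.2. Also $\Phi(-\varepsilon/s)^m=(1-o(1))2^{-m}$. So the sample is dead with probability $(1+o(1))2^{-m}$, and dead but not deep with probability $o(2^{-m})$. Part 1 follows from the Chebyshev and Markov inequalities. Part 2 is the Poisson limit for multinomial counts. ∎

## B Coefficient Analysis

*Proof of Proposition 5.2.* Work on the event of Lemma A.1. Suppose that (a) holds up to time $T\le T^*$. We prove (b)–(d) up to $T$ and improve the bounds in (a) to $CL^3$. Each quantity in (a) changes by at most one per step, so this completes an induction on $T$.

**Interference.** All coefficients are at most $L^4\min\{1,\tau\}$ in absolute value. Lemma A.1(1) gives
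$$|\langle w_{j,r},\xi_i\rangle-z_{j,r,i}|\le CL^{4.5}\Big(\frac n{\sqrt d}+\frac1u\Big)\min\{1,\tau\}.$$
It also gives $|b^{(0)}_{j,r}|\le Cs\sqrt{L\kappa}$, $|\langle\xi_i,\mu\rangle|\le Cu\sqrt L$ and $\|\sum_i\rho_i\xi_i\|\le2\sqrt d\|\rho\|$. These prove (b).

Define $Y_i=\frac1m\sum_r[\sigma(z_{y_i,r,i})-\sigma(z_{-y_i,r,i})]$. It is nondecreasing in $t$ and satisfies $|Y_i^{(0)}|\le C$. By (b),
$$\big|y_if(W^{(t)},x_i)-Y_i-y_i\hat y_i\theta_{\hat y_i}\big|\le2\varepsilon.\tag{2}$$

**Initially active filters.** For $t\le t_1$ all coefficients are $O(1)$, so (2) gives $g_i\ge c$. If $\langle w_{y_i,r},\xi_i\rangle\ge0$ at such a time, its next increment is at least
$$h\big(g_i/2-Cn\sqrt{L/d}-Cn\kappa\sqrt L/u\big)>0.$$
This is the activation argument of Kou et al. (2023). It shows that $z_{y_i,r,i}\ge Q_i\ge c>\varepsilon$ at time $t_1$ for each $r\in S_i$. By monotonicity and (b), these filters remain active afterwards. This proves (c).

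For every $i$ and $r$ we now have
$$\alpha_i\rho_{y_i,r,i}-C\le Y_i\le Q_i+C.\tag{3}$$
For live samples the lower bound follows from (c) and Lemma A.1(2). For dead samples, keep the single term $r$ and use $|z^{(0)}_{y_i,r,i}|/m\le Cs\sqrt L/m\le C$.

A coefficient of the opposite label changes only while its filter is active. Hence (b) gives
$$|\rho_{-y_i,r,i}|\le Cs\sqrt L+\varepsilon\min\{1,\tau\}+h.\tag{4}$$

**The signal recursion.** The error in (d) consists of the live terms in the update of $\gamma_{j,r}$ and the increment of $j\sum_i\rho_{j,r,i}\langle\xi_i,\mu\rangle/d$. Since each $\rho_{j,r,i}$ is monotone,
$$\sum_{t<T}\max_{j,r}|e^{(t)}_{j,r}|\le n\kappa L^4+2m\cdot nL^4\cdot Cu\sqrt L/d\le\varepsilon.$$
This proves (d). In particular, each $b_{j,r}$ moves by at most $2\varepsilon$ per step.

**Bounding the signal.** If no sample is dead, then $|\gamma_{j,r}|\le n\kappa L^4\le\varepsilon$. Otherwise $m\le3L$. Fix $j$ and put
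$$P=\max\{1,\max_rb_{j,r}\},\qquad M=\max\{1,\max_r(-b_{-j,r})\},\qquad x=h\kappa G_j.$$
Up to the errors in (d), one step changes every positive $b_{j,r}$ by $x$ and every positive $-b_{-j,r}$ by $-x$. Suppose $P+M>4KL^2$. Apart from an error of $2\max|e|$, the increase of $P+M$ is bounded as follows.

- If $P,M>2$, the changes cancel.
- If $M\le2$, the increase is at most $\max\{x,0\}$. Here $\theta_j\ge P/m-M\ge KL$. By (2) and (3), clean samples of class $j$ have $g_i\le Cn^{-K}$, so $x\le hn^{-K}$.
- If $P\le2$, the increase is at most $\max\{-x,0\}$. Here $\theta_j\le-KL$. Flipped samples of class $j$ have $g_i\le Cn^{-K}$, so $-x\le hn^{-K}$.

Since $hT^*\le n^K$, we obtain $P+M\le4KL^2+2$. Thus all $|b_{j,r}|$, $|\gamma_{j,r}|$ and $|\theta_j|$ are at most $CL^2$.

**Bounding the noise.** By (2), (3) and $\alpha_i\ge1/(16L)$, there is a constant $C'$ such that $g_i\le n^{-K}$ whenever some $\rho_{y_i,r,i}\ge C'L^3$. So $\rho_{y_i,r,i}\le C'L^3+2$. By (c), the same bound holds for $Q_i$ when $i$ is live. Together with (4), this closes the induction.

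**Proof of (e).** Consider the $\lceil1/(n\kappa h)\rceil\le T_0$ steps preceding $t$. During them each $\theta_j$ varies by $O(1)$ and $Y_i$ is nondecreasing. Since $\log(-\ell')$ is decreasing and $1$-Lipschitz, (2) gives $g_i^{(t')}\ge cg_i^{(t)}$ at all these steps. For live $i$ we get $L^4\ge Q_i^{(t)}\ge cg_i^{(t)}/(n\kappa)$, which proves (e). ∎

## C Signal Learning from Dead Samples

*Proof of Lemma 5.3.* **First stage.** By Proposition 5.2(b) and induction, a deep sample never activates a filter of its own label. Until $t_2=\lceil L/h\rceil$ we have $|b_{j,r}|\le2\varepsilon$, so deep samples have $g_i\ge1/3$. During this period, any $z_{-y_i,r,i}>\varepsilon$ decreases by at least $h/3$ per step. It starts below $C\sqrt L$, so it is at most $\varepsilon$ from time $t_2$ on.

The margin of a deep sample of class $j$ is then $y_i\hat y_i\theta_j+O(\varepsilon)$. This means that
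$$y_i\hat y_ig_i=\mathbb 1(i\text{ clean})-\psi(\theta_j)+O(\varepsilon).$$
The other dead samples number $o(N_j)$. Therefore
$$G_j^{(t)}=N_j\big(q_j-\psi(\theta_j^{(t)})+o(1)\big),\qquad t_2\le t\le T^*.\tag{5}$$

**Second stage.** Let $t_3=t_2+\lceil\sqrt\varepsilon/(h\kappa N)\rceil$. By Proposition 5.2(d), $|b_{j,r}|\le2\sqrt\varepsilon$ until $t_3$. Hence (5) gives $G_j\ge\Delta^2N/2$ for both classes on $[t_2,t_3]$. Whatever the signs of the $b_{j,r}$ during this period,
$$2\varepsilon<\Delta^2\sqrt\varepsilon/2-3\varepsilon\le b^{(t_3)}_{j,r}\le2\sqrt\varepsilon.$$

**Third stage.** Put $X_j^{(t)}=h\kappa\sum_{t_3\le t'<t}G_j^{(t')}$. We show by induction that $X_j\ge0$ and all $b_{j,r}>0$. If this holds through time $t$, then $b_{j,r}$ is within $\varepsilon$ of $b^{(t_3)}_{j,r}+X_j$ through time $t+1$. So $|\theta_j^{(t)}-X_j^{(t)}|\le3\sqrt\varepsilon$, and (5) becomes
$$X_j^{(t+1)}=X_j^{(t)}+h\kappa N_j\big(q_j-\psi(X_j^{(t)})+\delta_j^{(t)}\big),\qquad|\delta_j^{(t)}|\le\delta=o(1).$$
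The increment is positive when $X_j\le\Delta$, and it is always at most $\varepsilon$ in absolute value. So $X_j^{(t+1)}\ge0$ and $b^{(t+1)}_{j,r}>0$.

Let $\zeta=\delta+L^{-1/2}$. While $\psi(X_j)<q_j-\zeta$, the increment is at least $h\kappa L^{-1/2}$ and $X_j\le\log L$. This lasts at most $1+\sqrt L\log L/(h\kappa)$ steps, so it ends before $T_0$. The increment is negative when $\psi(X_j)>q_j+\zeta$. It follows that $|\psi(X_j)-q_j|\le\zeta+\varepsilon$ on $[T_0,T^*]$. ∎

## D Test Error Analysis

Let $R=\mathbb P(\hat yf\le0)$. Then
$$R=\tfrac12\sum_j\mathbb P\big(j\phi_t(\xi)\le-\theta_j\big),\qquad p+(1-2p)R\le L^{0-1}_{\mathcal D}\le p+R.\tag{6}$$

### D.1 Narrow Networks

Suppose $m\le3L$. By Lemma A.1(1) and Proposition 5.2(b), the Lipschitz constant of $\phi_t$ is at most $Cs/\sqrt m+2\varepsilon\le C/\sqrt L$. Its mean is $\sum_{j,r}j\|w_{j,r}\|/(m\sqrt{2\pi})=O(\varepsilon)$. Hence
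$$\mathbb P\big(|\phi_t(\xi)|\ge C\varepsilon+x\big)\le2e^{-cLx^2}.\tag{7}$$

*Proof of Theorem 4.2(2).* Lemmas A.3 and 5.3 give $\psi(\theta_j)=1-p+o(1)$. In particular $\theta_j\ge c$, so (6) and (7) give the bound on the test error.

All live samples are classified correctly by Proposition 5.2(e). A deep sample has margin $y_i\hat y_i\theta_{\hat y_i}+O(\varepsilon)$, so it is misclassified exactly when it is flipped. Lemma A.3 now gives the number of training errors.

Since $\ell$ is $1$-Lipschitz, (7) implies
$$L_{\mathcal D}=\tfrac12\sum_j\big[(1-p)\ell(\theta_j)+p\ell(-\theta_j)\big]+o(1).$$
For fixed $p$, including $p=0$, this tends to $H(p)$.

If $p\lambda\to0$, then with probability $1-o(1)$ every dead sample is clean. Also $p\to0$, so $\theta_j\to\infty$. By (2) and (3), the margins of the dead samples tend to infinity, and the network interpolates. ∎

### D.2 The Critical Window

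*Proof of Theorem 4.3.* Lemma A.3(2) gives the limit of $\mathbb P(\mathcal B)$ and lets us assume that all dead samples are deep.

For small $\Delta>0$, Lemma 5.3 applies on $\mathcal B\cap\{N\le1/\Delta\}$ with $q_j=1$. It gives $\theta_j\to\infty$, and the conclusions of part 1 follow as in Section D.1. Since $\mathbb P(N>1/\Delta)\le\lambda\Delta$, letting $\Delta\to0$ slowly proves part 1.

Now suppose that $\mathcal B$ fails and that all training samples are classified correctly at time $t$. We claim that $\theta_j\le3\varepsilon$ for some $j$.

- If class $j$ contains a flipped dead sample, the margin of that sample is at most $-\theta_j$. So $\theta_j<0$.
- If class $j$ contains no dead sample, then $G_j=0$. By Proposition 5.2(d), $b_{j,r}$ is at most $2\varepsilon$ whenever it enters the positive half-line, and it moves there only by the errors. So $\theta_j\le3\varepsilon$.

For this $j$, the bound $\mathbb E|\phi_t-\phi_0|\le2\varepsilon$ and Markov's inequality give
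$$R\ge\tfrac12\mathbb P\big(j\phi_0(\xi)\le-L\varepsilon\big)-O(1/L).$$
If the $2m$ variables $\langle w^{(0)}_{j,r},\xi\rangle/s$ were independent standard Gaussians, $\sqrt m\,\phi_0/s$ would converge to a nondegenerate centered Gaussian. Since $L\varepsilon\sqrt m/s\le\sqrt m/L\to0$, the probability above would tend to $1/2$. Lemma A.2 transfers this limit to the actual covariance. Thus $R\ge1/4-o(1)$, and (6) proves part 2. ∎

### D.3 Wide Networks

*Proof of Theorem 4.2(1).* With probability $1-o(1)$ no sample is dead. The network then interpolates by Proposition 5.2(e), and $|\theta_j|\le2\varepsilon$. Since $y$ is centered and independent of $\xi$, Jensen's inequality gives $L_{\mathcal D}\ge\ell(2\varepsilon)=\log2-o(1)$.

For the test error we use the linearity of the odd part of a ReLU network, as in George et al. (2023). With $v=\frac1m\sum_{j,r}jw_{j,r}$,
$$\phi_t(\xi)-\phi_t(-\xi)=\langle v,\xi\rangle,\qquad\theta_1+\theta_{-1}=\langle v,\mu\rangle.$$
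If $|\langle v,\xi\rangle|\ge|\langle v,\mu\rangle|$, then one of $\phi_t(\pm\xi)$ lies outside $(-\theta_1,\theta_{-1})$. By (6) and the symmetry of $\xi$,
$$R\ge\tfrac12\Phi\big(-|\langle v,\mu\rangle|/\|v\|\big).\tag{8}$$

Put $Q=\sum_iQ_i\ge cn$ and $\bar\xi=\sum_iy_i\xi_i$, so that $\|\bar\xi\|=(1+o(1))\sqrt{nd}$. The vector $v^{(0)}\sim\mathcal N(0,2\sigma_0^2I/m)$ is independent of the data. With probability $1-o(1)$,
$$|\langle v^{(0)},\bar\xi\rangle|\le L\sqrt n,\qquad|\langle v^{(0)},\mu\rangle|\le L\sqrt\kappa\,\|v^{(0)}\|.$$
Since $m\ge L$, (1) and Markov's inequality let us also assume that at most $n^{0.9}$ samples have $|S_i|<m/4$. Proposition 5.2(a)–(c) then gives
$$\langle v,\bar\xi\rangle\ge\sum_i\frac{|S_i|}mQ_i-2n\varepsilon-L\sqrt n\ge\big(\tfrac14-o(1)\big)Q.$$
Hence $\|v\|\ge(\frac14-o(1))Q/\sqrt{nd}\ge c\sqrt{n/d}$.

From $|\gamma_{j,r}|\le\kappa Q$ and $|\rho_{j,r,i}|\le Q_i$ we get $|\langle v-v^{(0)},\mu\rangle|\le(2+o(1))\kappa Q$. Proposition 5.2(b) gives $\|v-v^{(0)}\|\le CL^4\sqrt{n/d}\le CL^4\|v\|$. Therefore $|\langle v^{(0)},\mu\rangle|\le CL^5\sqrt\kappa\|v\|=o(\|v\|)$. Since $\kappa\sqrt{nd}=\sqrt\nu$, the ratio in (8) is at most $9\sqrt\nu+o(1)$. Now apply (6). ∎

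## E Small Initialization

### E.1 Samples in the Silent Cone

*Proof of Lemma 5.4.* Put $\mathcal K_{-1}=\mathbb R^d$ and $U_t=\{i:\xi_i\in\mathcal K_t\}$. Let $\mathcal F_t$ be generated by $W^{(0)}$, the labels, the sets $U_{t'}$ for $t'\le t$, and the patches $\xi_i$ with $i\notin U_t$.

A patch in $\mathcal K_t$ contributes nothing to any output or gradient through time $t$. Hence $W^{(0)},\dots,W^{(t+1)}$ and $\mathcal K_{t+1}$ are $\mathcal F_t$-measurable. Passing to $\mathcal F_{t+1}$ tests each remaining patch against this known set and reveals those outside it. By induction, given $\mathcal F_t$, the patches indexed by $U_t$ are independent standard Gaussians conditioned on $\mathcal K_t$. So $n_t=|I\cap U_t|$ satisfies
$$n_{t+1}\mid\mathcal F_t\sim\mathrm{Bin}(n_t,\pi_{t+1}/\pi_t).$$

Define $M_t=(1-\pi/\pi_t)^{n_t}$ if $\pi_t\ge\pi$, with $0^0=1$, and $M_t=0$ otherwise. On $\{\pi_{t+1}\ge\pi\}$, the binomial generating function gives
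$$\mathbb E[M_{t+1}\mid\mathcal F_t]=\Big(1-\frac{\pi_{t+1}}{\pi_t}\cdot\frac\pi{\pi_{t+1}}\Big)^{n_t}=M_t.$$
Thus $M_t$ is a nonnegative supermartingale starting at $(1-\pi)^{|I|}$. It reaches $1$ on the event in the lemma, so the maximal inequality finishes the proof. ∎

### E.2 The Measure of the Cone

Assume from now on the hypotheses of Theorem 4.4. They imply $2^m\le\sqrt n$, $pn=o(\sqrt n)$ and
$$n\kappa\le\sqrt{n/d}\le\min\{u^{-2},n^{-1/2}\}.\tag{9}$$
By (1), $\mathbb E\alpha_i^{-2}\le16+m^2e^{-m/8}\le C$. By the Markov and Hoeffding inequalities, the following hold with probability $1-o(1)$, together with Lemma A.1.

- At most $\sqrt n$ samples are flipped, and all of them are live.
- Each class has at least $n/3$ clean samples.
- Each filter $(j,r)$ has at least $n/8$ samples with $y_i=j$ and $r\in S_i$.
- $\sum_i\alpha_i^{-2}\le n\log L$.

We work on this event. Until $t_1$ all $g_i\ge c$, so every $\gamma_{j,r}$ increases, and $\gamma^{(t_1)}_{j,r}\in[cn\kappa,2n\kappa]$. The flipped samples contribute at most $\kappa\sqrt nL^4=o(n\kappa)$ over the whole of training. Proposition 5.2(b) and $s\le\sqrt{n/d}$ give $b_{j,r}-\gamma_{j,r}=o(n\kappa)$. So all $b_{j,r}>0$ from $t_1$ on, and only class $j$ then enters the update of $\gamma_{j,r}$. Consequently, for all $t\le T^*$,
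$$0\le\gamma_{j,r}=\Gamma_j+O(n\kappa),\qquad\theta_j=\Gamma_j+O(n\kappa).\tag{10}$$

Write $\Lambda_t=\log(1+\tau)\ge\frac12\min\{1,\tau\}$, and let $\rho_{j,r}\in\mathbb R^n$ have entries $\rho_{j,r,i}$.

**Lemma E.1.** For $t\le T^*$ we have $\|\rho_{j,r}\|\le C\Lambda_t\sqrt{n\log L}$. If also $\tau\ge sL$, then $\sum_i\rho_{j,r,i}\ge cn\Lambda_t$.

*Proof.* For clean $i$, (2), (3) and (10) give $g_i\le C\exp(-\alpha_i\rho_{y_i,r,i})$. So $\exp(\alpha_i\rho_{y_i,r,i})$ grows by at most $Ch$ per step, and $\rho_{y_i,r,i}\le C\Lambda_t/\alpha_i$. The coefficients of flipped samples are at most $2L^4\Lambda_t$ in absolute value. By (4), coefficients of the opposite label are at most $\min\{1,\tau\}\le2\Lambda_t$ in absolute value. Summing squares proves the first bound.

For $\tau\le\sqrt n$, (9) gives $|\theta_j|\le C$, and (2) and (3) give $g_i\ge ce^{-Q_i}$. Hence $e^{Q_i}\ge1+c\min\{\tau,\sqrt n\}$. Since $\tau\le n^K$, this yields $Q_i\ge c\Lambda_t$. By Proposition 5.2(c), the positive entries of $\rho_{j,r}$ sum to at least $cn\Lambda_t$. If $\tau\ge sL$, each negative entry is $o(\Lambda_t)$ by (4) and $h\le s$. ∎

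*Proof of Lemma 5.5.* Fix the trajectory, and let $j_0$ satisfy $\Gamma_{j_0}^{(T)}\le L^5/u$. For a fresh standard Gaussian $\xi$, put
$$Z_{j,r}=\langle w^{(0)}_{j,r},\xi\rangle/s,\qquad Z_0=\langle\mu,\xi\rangle/u,\qquad Z=\big(\langle\xi_i,\xi\rangle/\sqrt d\big)_{i\le n}.$$
Then
$$\langle w^{(t)}_{j,r},\xi\rangle=sZ_{j,r}+\frac{j\gamma^{(t)}_{j,r}Z_0}u+\frac{\langle\rho^{(t)}_{j,r},Z\rangle}{\sqrt d}.\tag{11}$$
The joint covariance of these variables is within $Cn\sqrt{L/d}\le L^{-3}$ of the identity in Frobenius norm. By Lemma A.2, it suffices to treat them as independent standard Gaussians and to show that (11) is negative for all $j,r$ and $t\le T$ with probability at least $n^{-1+a/3}$. We impose one event for each term.

*First term.* Require $Z_{j,r}\le-L^{-2}$ for all $j,r$. This has probability $(1-o(1))4^{-m}$.

*Second term.* Require $0\le j_0Z_0\le\sqrt\nu L^{-6}$. This has probability at least $c\sqrt\nu L^{-6}$. For $j=-j_0$ the term is nonpositive, by (10). For $j=j_0$ we have $\gamma_{j,r}\le\min\{2L^5/u,\tau/u^2\}$. Since $\sqrt\nu=u^2\sqrt{n/d}$, the term is at most $\Lambda_t\sqrt{n/d}$.

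*Third term.* Each coordinate of $\rho_{j,r}$ moves monotonically away from zero. So for $t'\le t$,
$$\|\rho^{(t)}_{j,r}-\rho^{(t')}_{j,r}\|^2\le\|\rho^{(t)}_{j,r}\|^2-\|\rho^{(t')}_{j,r}\|^2.$$
Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_{t'\le t}\langle\rho^{(t')}_{j,r},Z\rangle\le\|\rho^{(t)}_{j,r}\|$. By Gaussian concentration, this maximum exceeds $(1+3\sqrt{\log L})\|\rho^{(t)}_{j,r}\|$ with probability at most $L^{-4.5}$.

Since $h\ge n^{-K}$, the times $1,\dots,T$ split into $O(L)$ intervals on each of which $\Lambda_t$ varies by at most a factor of two. Apply the last bound to each filter at the end of each interval. A union bound over these $O(L^2)$ events and Lemma E.1 show that, for a constant $C_1$, the set
$$E=\big\{z\in\mathbb R^n:\langle\rho^{(t)}_{j,r},z\rangle\le C_1\sqrt n\,\Lambda_t\log L\text{ for all }j,r\text{ and }t\le T\big\}$$
has Gaussian measure at least $1/2$.

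Require $Z+A\mathbf 1/\sqrt n\in E$, where $A=C_2\log L$. The likelihood ratio of this shift has second moment $e^{A^2}$. By Cauchy–Schwarz, the requirement has probability at least $e^{-A^2}/4=n^{-o(1)}$. It implies
$$\langle\rho_{j,r},Z\rangle\le C_1\sqrt n\,\Lambda_t\log L-\frac A{\sqrt n}\sum_i\rho_{j,r,i}.$$

If $\tau\ge sL$, Lemma E.1 makes the right side at most $-\sqrt n\Lambda_t$ for large $C_2$. The last two terms of (11) then have a nonpositive sum. If $\tau<sL$, we use $|\rho_{j,r,i}|\le\tau$ to bound their sum by $CsL\log L\sqrt{n/d}<sL^{-2}$. In both cases (11) is negative.

The three events are independent, and their intersection has probability at least $4^{-m}\sqrt\nu\,n^{-o(1)}\ge n^{-1+a/2-o(1)}$. ∎

### E.3 Proof of Theorem 4.4

Apply Lemma 5.4 with $\pi=n^{-1+a/4}$ to the clean samples of each class. The total failure probability is at most $2(1-\pi)^{n/3}+o(1)=o(1)$.

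Suppose that $\Gamma_j^{(T_0)}\le L^5/u$ for some $j$. By Lemmas 5.4 and 5.5, some clean sample $i$ of class $j$ has $\xi_i\in\mathcal K_{T_0}$. Its margin equals $\theta_j\le1$ through time $T_0$, so $g_i\ge1/4$ throughout. Then $\Gamma_j^{(T_0)}\ge\kappa hT_0/4\ge L/4$, a contradiction.

Since $\Gamma_j$ is nondecreasing, (9) and (10) give $\theta_j\ge L^5/(2u)$ on $[T_0,T^*]$ for both classes. Proposition 5.2 and (9) give $\|w_{j,r}\|\le2L^4/u$. A test point with $\hat yf\le0$ must have $\langle w_{-\hat y,r},\xi\rangle\ge\theta_{\hat y}$ for some $r$. Therefore $R\le me^{-L^2/32}\le1/n$, and (6) gives the bound on the test error.

It remains to prove interpolation. Live samples are covered by Proposition 5.2(e). A dead sample $i$ of class $j$ is clean, so its margin is $Y_i+\Gamma_j+o(1)$. Both $Y_i$ and $\Gamma_j$ are nondecreasing, so $g_i^{(t')}\ge cg_i^{(t)}$ for all $t'\le t$. For $t\ge T_0$ this gives $\Gamma_j^{(t)}\ge\kappa Q_i^{(t)}\ge cLg_i^{(t)}$. Since $Y_i\ge-C$,
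$$g_i^{(t)}\le C\exp\big(-cLg_i^{(t)}\big).$$
This forces $g_i^{(t)}=O(\log L/L)=o(1)$, uniformly in $i$ and $t$. ∎
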